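# Relay: Nearly Tight Regret Bounds for Sliding-Window Cloud Configuration under Time-Varying Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Accordia system tunes a recurring cloud job by modelling its speed as a Gaussian process and maximizing speed per dollar. Its regret bound over $T$ runs is $\tilde O(\sqrt T)$ for both fixed and time-varying prices. However, its analysis keeps every past run, while its implementation keeps only the last $N$. We determine the cost of this window over all selection rules, up to logarithmic factors. Assume a squared exponential prior and known, bounded prices of total variation at most $V$. On a grid of mesh at most $T^{-1/2}$ in dimension $d\ge2$, the optimal expected regret is

$$\tilde\Theta\Big(\sqrt T+\min\big\{T/N,\ T^{2/3}(V/N)^{1/3}\big\}\Big).$$

On a catalogue that stays fixed as $T$ grows, and for $V\ge1$, it is $\tilde\Theta(T^{1/3}+\min\{T/N,\ T^{1/3}V^{2/3}\})$. The lower bounds hold for every $N$, even if all prices are announced in advance. The upper bounds assume an unchanging job, no deadline, and a window of at least polylogarithmic length.

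## CCS CONCEPTS

• **Theory of computation → Online learning theory**; • **Computer systems organization** → *Cloud computing*.

## KEYWORDS

Cloud configuration, Gaussian-process bandits, Sliding window, Regret lower bounds

## 1 INTRODUCTION

Many cloud jobs are run again and again, and each run is a chance to try a better configuration. Accordia [9] treats this as a bandit problem. Configuration $x$ has an unknown speed $f(x)$ and a time-varying price $p_t(x)$, and the goal is to track the maximizer of $f/p_t$. Theorems 4.1 and 4.2 of [9] state the same $\tilde O(\sqrt T)$ regret bound for fixed prices and for prices that can be forecast to within $o(T^{-1/2})$. This suggests that predictable price movement is free.

The implemented system differs from the analyzed one. Its optimization engine receives only the last $N$ job records from a database, with $N$ between 10 and 60 in the experiments [9, Sections 6.2 and 7.2]. We ask how much of the guarantee can be recovered in this architecture if the engine may be replaced by any rule at all.

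Counting the samples in the window does not answer this question. The records contain the engine's own choices, and these can carry information from the distant past. But choices carry information only if they vary, and varying them is expensive whenever the prices single out one configuration. An engine must therefore either pay to remember or pay to learn again.

In this paper, we find the resulting trade-off, and design a policy called Relay that attains it up to logarithmic factors. Relay needs a window of at least polylogarithmic length and does not enforce deadlines. Under the Gaussian-process prior on a fine grid with $d\ge2$, suppose the prices make at most $S(a)$ moves of size greater than $a$, for every $a$. Then the optimal regret is

$$\tilde\Theta\Big(\sqrt T+\sup_{0<a\le1}\min\big\{\sqrt{TS(a)},\ aT/N\big\}\Big).$$

The same formula holds for two configurations and a worst-case job. For total variation $V$, the second term equals $\min\{T/N,\ T^{2/3}(V/N)^{1/3}\}$. So, below the cap $T/N$, a fully *known* price drift $V$ costs as much as an *unknown* reward drift $V/N$ costs in an ordinary bandit [3].

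In these two settings a polylogarithmic window gives $\tilde O(\sqrt T)$ regret at fixed prices. If prices may move by just $1/T$ per run, the same regret requires $N=\tilde\Omega(\sqrt T)$. For a fixed catalogue under the prior we prove a second nearly tight formula, with different exponents.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the lower bounds, and Section 5 presents Relay. Section 6 combines the two, and Section 7 concludes.

## 2 RELATED WORK

CherryPick [2] applied Bayesian optimization to cloud configuration. Accordia adds time-varying prices and builds on the GP-UCB analysis of [8, 16]. At fixed prices, Iwazaki [7] has since sharpened the upper bounds for GP-UCB. Scarlett [14] proved an $\Omega(\sqrt T)$ lower bound in one dimension by pairing sample paths with nearby maximizers, and our lower bound also uses such pairs. All of these works allow unlimited history.

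Zhou and Shroff [17] analyze GP-UCB fitted to a sliding window, in order to track a changing function. For an unchanging function of bounded norm in the squared exponential RKHS, their bound is $\tilde O(T/\sqrt N)$. Relay's regret is $\tilde O(\sqrt T+T/N)$ on every price path. Besbes, Gur and Zeevi [3] established the rate $V^{1/3}T^{2/3}$ for unobserved drift. In our problem all drift is observed.

Robbins [13] introduced bandits that recall only their last few rounds. Cover [4] showed that, with a clock, a short window achieves the optimal long-run reward for two fixed arms. The idea of using one's own actions as memory appears there and in repeated games with bounded recall [12], and we borrow it. Schneider and Vodrahalli [15] prove a per-round regret of order $N^{-1/2}$ for full-information learners whose window contains only rewards, and they ask about bandit feedback. Work on space-bounded learning, such as [10, 11], limits the size of a state that is free to rewrite. None of these results relates the window length to the movement of known prices.

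## 3 ANALYTICAL MODEL

### 3.1 Online Selection Problem

Let $\mathcal X\subset[0,1]^d$ be a finite set of at least two configurations. A *job* is a function $f:\mathcal X\to\mathbb R$. A *price path* is a deterministic sequence $p_t:\mathcal X\to[1,2]$, for $t=1,\dots,T$. In round $t$ the engine sees $p_t$, selects $x_t$, and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. As in [9], the dynamic regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T r_t(x_t),\qquad r_t(x)=\max_{x'\in\mathcal X}\frac{f(x')}{p_t(x')}-\frac{f(x)}{p_t(x)}.\tag{1}$$

The *prior* is the centred Gaussian process with kernel $\exp(-\|x-x'\|^2/2\ell^2)$. We consider three settings.

- **(G) Fine grid.** The job is drawn from the prior, $d\ge2$, and $\mathcal X=\{0,1/G,\dots,1\}^d$ with $G\ge\sqrt T$.
- **(C) Fixed catalogue.** The job is drawn from the prior, and $\mathcal X$ is arbitrary but does not depend on $T$.
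- **(W) Worst case.** There are two configurations, and $\mathbb E\,\mathrm{Reg}_T$ means the supremum of the expected regret over $f\in[1,3]^2$.

Constants may depend on $d,\ell,\sigma$, and also on $\mathcal X$ in setting (C). Throughout, $1\le N\le T$ and $T$ exceeds a sufficiently large constant. A tilde hides a power of $\log T$ whose exponent depends only on $d$.

### 3.2 Sliding Window and Price Movement

A *window-$N$ policy* selects $x_t$ as a function of:

- the clock $t$ and the prices $p_1,\dots,p_t$;
- a random seed $\omega$, drawn once and independent of the job and the noise;
- the last $N$ records $(x_i,y_i)$, $t-N\le i<t$.

It has no other state. Our lower bounds fix the price path before the policy, so they also cover policies that know all future prices.

The *total variation* of a path is $\sum_t\|p_{t+1}-p_t\|_\infty$. More generally, let $M_p(a)$ be the largest $k$ for which there are rounds $t_0<\dots<t_k$ with $\|p_{t_i}-p_{t_{i-1}}\|_\infty>a$ for all $i$. Total variation at most $V$ implies $M_p(a)\le V/a$. Also $M_p(a)=0$ for $a\ge1$.

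**Remark 1.** *Replacing $p_t$ by a forecast $\bar p_t$ with values in $[1,2]$ changes $r_t$ by at most $2\|f\|_\infty\|\bar p_t-p_t\|_\infty$. The forecast errors allowed in [9] therefore contribute only $o(\sqrt T)$ in expectation.*

**Remark 2.** *Accordia also has a deadline constraint $f(x)\ge1/T_{\max}$, which our upper bounds do not enforce. Our lower bounds count regret only on jobs with $f\ge1$ everywhere. On these jobs every configuration meets any deadline $T_{\max}\ge1$.*

## 4 LOWER BOUNDS FOR WINDOWED POLICIES

### 4.1 Insights of the Construction

Our price paths alternate between *quiet* stretches, where one configuration $z$ is clearly best, and *test* stretches, where the best choice depends on a fine detail of the job. If a policy selects $z$ for $N$ consecutive rounds, that detail leaves its window and must be learned again. The next lemma makes this precise.

**Lemma 4.1.** *Fix a price path and a window-$N$ policy. Let $f^+,f^-$ be jobs with regret functions $r_t^+,r_t^-$, and suppose $f^+(z)=f^-(z)$. Let $I$ be an interval of rounds that contains an interval $Q$ with $|Q|\ge N$ and a later interval $U$. Suppose that, for some $\rho>0$:*

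1. *$r_t^\pm(x)\ge\rho N/|Q|$ for all $t\in Q$ and $x\ne z$;*
2. *$r_t^+(x)+r_t^-(x)\ge\rho/|U|$ for all $t\in U$ and all $x$;*
3. *$(f^+(x)-f^-(x))^2\le\frac{\sigma^2}{2}\big(r_t^+(x)/\rho+1/|I|\big)$ for all $t\in I$ and all $x$.*

*Then the expected regrets incurred during $I$ under the two jobs sum to at least $\rho/8$. If $I$ starts at round 1, then $Q$ and condition 1 are not needed.*

*Proof.* Let $R$ be this sum, and let $\mathbb P^\pm$ be the laws of the process under the two jobs.

First of all, we find a time at which the policy has probably forgotten. The interval $Q$ contains at least $|Q|/(2N)$ disjoint blocks of $N$ consecutive rounds. For a block, let $\eta^\pm$ be the probability under $\mathbb P^\pm$ that it contains a selection other than $z$. By condition 1, some block has $\eta^++\eta^-\le2R/\rho$. Let $t_0$ be its last round.

Let $\tilde{\mathbb P}^\pm$ be the laws of the process in which the selections of this block are forced to be $z$, after which the policy resumes. Coupling through the same seed and noise shows that $\tilde{\mathbb P}^\pm$ is within total variation distance $\eta^\pm$ of $\mathbb P^\pm$.

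Secondly, we show that small regret distinguishes the jobs. Define

$$B=\Big\{\textstyle\sum_{t\in I,\,t>t_0}r_t^+(x_t)\le\rho/2\Big\}.$$

On $B$, condition 2 gives $\sum_{t\in U}r_t^-(x_t)\ge\rho/2$. Markov's inequality yields $\mathbb P^+(B^c)+\mathbb P^-(B)\le2R/\rho$, and hence

$$\tilde{\mathbb P}^+(B^c)+\tilde{\mathbb P}^-(B)\le4R/\rho.\tag{2}$$

Finally, we bound the available information. Consider the transcript made of the seed, the records of the forced block, and the later records in $I$. Stop it as soon as a selection takes the sum in $B$ above $\rho/2$, before that selection's outcome is observed. This transcript determines $B$.

The seed and the forced records have the same joint law under both jobs. Each later selection is the same function of the preceding transcript under both jobs, because older records have left the window. By the chain rule and condition 3, the Kullback–Leibler divergence between the two transcript laws is

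$$\tilde{\mathbb E}^+\sum_{t>t_0\ \text{observed}}\frac{(f^+(x_t)-f^-(x_t))^2}{2\sigma^2}\le\frac14\Big(\frac12+1\Big)<\frac12.$$

By Pinsker's inequality the left side of Eq. (2) is at least $1/2$, so $R\ge\rho/8$. If $I$ starts at round 1, apply the same argument with $t_0=0$ and no forcing. □

### 4.2 Lower Bound for the Fine Grid and the Worst Case

Let $Z\subset\mathcal X$. An *$(a,L)$-cycle on $Z$* is a price path with $p_t=1$ on $Z$ and $p_t=1+\lambda_t$ elsewhere, where $0\le\lambda_t\le a$. We require that, in each of the first $\lfloor T/4L\rfloor$ periods of $4L$ rounds, $\lambda_t=a$ throughout the first quarter and $\lambda_t=0$ throughout the third.

**Theorem 4.2.** *In settings (G) and (W), there is a constant $c>0$ with the following properties.*

*(a) If all prices equal 1, every policy has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt T$.*

*(b) Let $N/\sqrt T\le a\le1$, and let $L$ be an integer with $N\le L\le T/4$. There is a set $Z$ such that, on every $(a,L)$-cycle on $Z$, every window-$N$ policy has*

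$$\mathbb E\,\mathrm{Reg}_T\ge cT\min\{a/N,\ L^{-1/2}\}.$$

Setting (G) raises two difficulties. The prices cannot depend on the job, yet a move of size $a$ must single out one configuration by a margin of order $a$. We achieve this by discounting a net of spacing $\sqrt a$. Moreover, quiet stretches provide free samples at the winning net point. We make these useless by perturbing the job in a direction orthogonal to that point's offset from the peak.

*Proof.* Let $c_1>0$ be a sufficiently small constant. For (b), put $\Delta=c_1\min\{a/N,L^{-1/2}\}$. For (a), put $a=1$, $\lambda_t\equiv0$ and $\Delta=c_1T^{-1/2}$. In both cases $c_1T^{-1/2}\le\Delta\le c_1a$.

Call two jobs a *hard pair* if they agree at some $z$ and satisfy

$$r_t^\pm(x)\ge a/8\quad\text{when }\lambda_t=a,\ x\ne z,\tag{3}$$
$$r_t^+(x)+r_t^-(x)\ge\Delta\quad\text{when }\lambda_t=0,\tag{4}$$
$$(f^+(x)-f^-(x))^2\le6400\,\Delta\,(r_t^+(x)+\Delta)\quad\text{always}.\tag{5}$$

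For (b), apply Lemma 4.1 to each period, with $Q$ and $U$ its first and third quarters and $\rho=\Delta L$. Its conditions hold once $c_1\le1/8$ and $6400c_1^2\le\sigma^2/8$. For (a), apply it with $I=U=\{1,\dots,T\}$ and $\rho=\Delta T$. Either way, the expected total regrets under a hard pair sum to at least $\Delta T/64$.

In setting (W), write $\mathcal X=\{z,z'\}$ and take $Z=\{z\}$. The jobs $f^\pm(z)=2$, $f^\pm(z')=2\pm\Delta$ form a hard pair, which proves the theorem there. For setting (G), we arrange a constant fraction of the prior into hard pairs.

First of all, we define the pairs. Put $s=\sqrt a$ and $\epsilon=\sqrt{8\Delta}$. For small $c_1$ we have $\epsilon\le s/40$, and for large $T$ the grid cells have diameter at most $\epsilon/4$. Let $Z$ be a maximal $s$-separated subset of $\mathcal X\cap[1/4,3/4]^d$. A covering argument gives $|Z|=\Omega(s^{-d})$.

For $z\in Z$, call $m$ a *centre of $z$* if $m\in z+5\epsilon\mathbb Z^d$ and $\|m-z\|\le s/10$. There are $\Omega(\epsilon^{-d})$ centres in total, and any two are at least $5\epsilon$ apart.

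Fix a centre $m$ of $z$. Since $d\ge2$, we can choose a unit vector $\nu\perp z-m$. Regard $f$ as a smooth process on $\mathbb R^d$ and write

$$f(m+u)=g(u)+\langle\gamma,u\rangle e^{-\|u\|^2/2\ell^2},\qquad\gamma=\nabla f(m).$$

Appendix A shows that $\gamma\sim\mathcal N(0,\ell^{-2}\mathrm{Id})$ is independent of $g$, and that the following event has a positive probability depending only on $d$ and $\ell$:

$$g(0)\ge d+2,\qquad-\tfrac74\mathrm{Id}\preceq\nabla^2g(u)\preceq-\tfrac54\mathrm{Id}\quad\text{for }\|u\|\le\sqrt d.\tag{6}$$

Let $E_m$ be the event that Eq. (6) holds and $\|\gamma-\epsilon\nu\|\le\epsilon/4$. Then $\mathbb P(E_m)=\Omega(\epsilon^d)$.

Write $\gamma=\gamma_\perp+\gamma_\nu\nu$ with $\gamma_\perp\perp\nu$, and put $\gamma^\pm=\gamma_\perp\pm\gamma_\nu\nu$. Pair each $f^+=f\in E_m$ with the job $f^-$ that has the same $g$ and gradient $\gamma^-$. This reflection preserves the prior and maps $E_m$ to a disjoint event $E_m'$. Since $\nu\perp z-m$, we have $f^+(z)=f^-(z)$.

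For small $c_1$, both jobs have Hessians between $-2\,\mathrm{Id}$ and $-\mathrm{Id}$ on the cube. Writing $x=m+u$ from now on, we obtain

$$\langle\gamma^\pm,u\rangle-\|u\|^2\ \le\ f^\pm(x)-f(m)\ \le\ \langle\gamma^\pm,u\rangle-\tfrac12\|u\|^2.\tag{7}$$

In particular $f^\pm\ge1$ on the cube. Since $\|\gamma\|\le2\epsilon$, Eq. (7) also gives

$$f^\pm(x)\le f(m)+4\epsilon^2-\tfrac14\|u\|^2,\qquad f^\pm(z)\ge f(m)-\tfrac3{200}s^2.\tag{8}$$

Secondly, we verify Eq. (3). If $x\in Z\setminus\{z\}$, then $\|u\|\ge0.9s$. Using Eq. (8) and $4\epsilon^2\le s^2/400$, in every round we have

$$r_t^\pm(x)\ge\tfrac14\|u\|^2-\tfrac1{50}s^2\ge\tfrac15\|u\|^2\ge a/8.\tag{9}$$

If $x\notin Z$ and $\lambda_t=a$, then $f(m)\ge1$ implies $f^\pm(x)/(1+a)\le f(m)+4\epsilon^2-a/2$. Comparing with $z$ gives $r_t^\pm(x)\ge a/2-a/50$.

Thirdly, we verify Eqs. (4) and (5). The point $m+\gamma^\pm/2$ lies in the cube, and a grid cell containing it has at most one vertex in $Z$. Choose a vertex $x^\pm\notin Z$ of that cell. By Eq. (7),

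$$f^\pm(x^\pm)\ge f(m)+\|\gamma\|^2/4-\epsilon^2/16\ge f(m).$$

Eq. (7) also gives $f^+(x)+f^-(x)\le2f(m)+\|\gamma_\perp\|^2$ for all $x$. So when $\lambda_t=0$,

$$r_t^+(x)+r_t^-(x)\ge\frac{\gamma_\nu^2-\|\gamma_\perp\|^2}{2}-\frac{\epsilon^2}{8}\ge\frac{\epsilon^2}{8}=\Delta,$$

because $\gamma_\nu\ge3\epsilon/4$ and $\|\gamma_\perp\|\le\epsilon/4$. This is Eq. (4).

Any $x\notin Z$ has the same price as $x^+$, so Eq. (8) gives $2r_t^+(x)\ge\|u\|^2/4-4\epsilon^2$. Together with Eq. (9), this shows that $\|u\|^2\le8r_t^+(x)+128\Delta$ for every $x\ne z$. Now

$$(f^+(x)-f^-(x))^2\le4\gamma_\nu^2\|u\|^2\le50\Delta\|u\|^2,$$

and the left side vanishes at $z$. Eq. (5) follows.

Finally, we sum over centres. On $E_m\cup E_m'$, the job is 1-strongly concave on the cube and $\|\nabla f(m)\|\le2\epsilon$. Its gradient at any other centre therefore has norm at least $3\epsilon$. Hence all the events $E_m,E_m'$ are disjoint. Since regret is nonnegative and the reflections preserve the prior,

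$$\mathbb E\,\mathrm{Reg}_T\ge\sum_m\mathbb P(E_m)\,\frac{\Delta T}{64}=\Omega(\Delta T).\qquad□$$

### 4.3 Lower Bound for a Fixed Catalogue

On a fixed catalogue, a given price rarely produces a near tie. We therefore let one price sweep through an interval.

**Theorem 4.3.** *In setting (C), let $1\le V\le T$. There is a price path with $\|p_{t+1}-p_t\|_\infty\le V/T$ for all $t$, on which every window-$N$ policy has*

$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(T^{1/3}+\min\{T/N,\ T^{1/3}V^{2/3}\}\big).$$

*Proof.* Choose $c_2\in(0,1/20]$ with $40c_2^3\le\sigma^2$, and put

$$P=\big\lceil\max\{T/V,\ N^{3/2},\ c_2^{-3/2}\}\big\rceil,\qquad\Delta=c_2P^{-1/3},\qquad\rho=\Delta^2P/2.$$

Suppose first that $P\le T/3$. Fix distinct $z,z'\in\mathcal X$. Give $z$ price 1, $z'$ price $q_t$, and all other configurations price 2. In each period of $3P$ rounds, $q_t$ stays at 2 for $P$ rounds, descends to 1 in steps of $1/P$, and then returns to 2 in the same way.

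Take any values $f(x)\in[1,1.1]$ for $x\ne z'$, and any $\vartheta\in[1.25,1.5]$. Complete them to two jobs by setting $f^\pm(z')=(\vartheta\mp2\Delta)f(z)$. Within a period, let $Q$ be the first $P$ rounds, and let $U$ be the rounds of the descent with $|q_t-\vartheta|\le\Delta$. Let $I$ run from the start of $Q$ to the end of $U$. Since $\Delta P\ge1$, we have $|U|\ge\Delta P$.

Configurations other than $z,z'$ always have regret at least $0.45$. We check the three conditions of Lemma 4.1.

1. On $Q$, we have $r_t^\pm(z')\ge0.2\ge\Delta^2N/2=\rho N/|Q|$.
2. On $U$, both $r_t^+(z')$ and $r_t^-(z)$ are at least $\Delta/2\ge\rho/|U|$.
3. Throughout $I$, we have $q_t\ge\vartheta-\Delta$, so $r_t^+(z')\ge\Delta/2$. The jobs differ only at $z'$, where their squared difference is at most $20\Delta^2\le40\Delta\,r_t^+(z')\le\sigma^2r_t^+(z')/(2\rho)$.

The two expected total regrets therefore sum to at least $\lfloor T/3P\rfloor\rho/8=\Omega(TP^{-2/3})$.

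The kernel matrix on $\mathcal X$ is nonsingular. So the values $f(x)$, $x\ne z'$, and the ratio $f(z')/f(z)$ have a joint density bounded below on $[1,1.1]^{|\mathcal X|-1}\times[1.15,1.6]$. Integrating over the pairs gives

$$\mathbb E\,\mathrm{Reg}_T=\Omega(TP^{-2/3})=\Omega\big(\min\{T/N,\ T^{1/3}V^{2/3}\}\big).$$

Next consider the single descent $q_t=2-t/T$. The same argument applies with $P=T$ and with $I$ starting at round 1, so no quiet stretch is needed. It gives $\Omega(T^{1/3})$ for every $N$. This also covers the case $P>T/3$, where the minimum in the theorem is $O(T^{1/3})$. Choose whichever path gives the larger bound. □

## 5 DESIGN DETAILS OF RELAY

Relay runs a GP-UCB-type learner with a short state. When two configurations are both nearly optimal, it uses them as a binary alphabet and writes that state into the job history. When one configuration is clearly best, it discards the state and repeats that configuration until prices have moved.

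### 5.1 A Learner with a Short State

Appendix B constructs features $\phi:\mathcal X\to(T^{-2}\mathbb Z)^D$ with $\|\phi(x)\|\le1$ and $D=O(\log^dT)$. Put $F=1+3\sqrt{D\ln T}$. With prior probability $1-O(T^{-2})$, there is a vector $\theta$ such that

$$\|\theta\|\le F-1,\qquad|f(x)-\theta^\top\phi(x)|\le1/T\quad\text{for all }x\in\mathcal X.\tag{10}$$

In particular $|f|\le F$. In setting (W), Eq. (10) holds with $D=2$ and the unit vectors as features.

Let $\tilde y$ denote $y$ clipped to $[-T,T]$ and rounded to a multiple of $1/T$. The learner's *state* is

$$A=\mathrm{Id}+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad h=\sum_i\phi(x_i)\tilde y_i,$$

where the sums run over the records it has been given. The state is encoded exactly by a string of fixed length $b=O(D^2\log T)=O(\log^{2d+1}T)$ bits. With $\beta=F+\sigma\sqrt{(D+6)\ln(1+T)}$, define

$$\mu(x)=\phi(x)^\top A^{-1}h,\qquad w(x)=\beta\|\phi(x)\|_{A^{-1}}+\frac1T,\qquad\mathrm{ucb}(x)=\frac{\mu(x)+w(x)}{p_t(x)}.$$

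A *working round* with tolerance $a$ proceeds as follows. Let $x^1$ and $x^2$ be the configurations with the largest and second largest ucb, with ties broken in a fixed order. The round is *settled* if

$$\mathrm{ucb}(x^1)-\mathrm{ucb}(x^2)\ge2w(x^1)+4Fa.\tag{11}$$

Select $x^2$ if the round is not settled and $w(x^2)>\max\{w(x^1),Fa\}$. Otherwise select $x^1$. Put $w_t=w(x_t)$, and then add the new record to the state. Sampling the more uncertain of two contenders is an idea from best-arm identification [5].

### 5.2 Passing the State through the Window

Relay takes tolerances $a_1\le a_2\le\cdots$ and divides time into *epochs*. Epoch 1 starts at $\tau_1=1$. Epoch $j+1$ starts at the first round $\tau_{j+1}>\tau_j$ with $\|p_{\tau_{j+1}}-p_{\tau_j}\|_\infty>a_j$. Each epoch is cut into blocks of $n=\lfloor N/2\rfloor$ rounds, of which the last may be incomplete. We assume $N\ge4(b+2)$.

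**Algorithm 1** Relay in one block of epoch $j$

1. If this is the first block of the epoch, start from the empty state and perform working rounds with tolerance $a_j$ throughout.
2. Otherwise, if the preceding block was a *sleeping* block, repeat its configuration throughout. This block is also sleeping.
3. Otherwise, if the preceding block contained a settled round, select $x^1$ of the first such round throughout. This block is sleeping.
4. Otherwise, take $(x^1,x^2)$ from the working round of the preceding block with the smallest $w_t$.
   - Write a *header*: select $x^1$, then $x^2$, and then spell out the $b$ bits of the state, using $x^1$ for 0 and $x^2$ for 1.
   - Fill the rest of the block with working rounds with tolerance $a_j$.

Only working rounds update the state.

Relay is a window-$N$ policy. Epochs and blocks are determined by the prices seen so far. The window always contains the preceding block and the elapsed part of the current one. A block other than the first of its epoch is sleeping exactly when its first two selections coincide. If they differ, they identify the alphabet of its header. Thus the state at the start of any non-sleeping block can be recovered, and all later working rounds can be replayed from their records.

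For a round $t$ in epoch $j$, put $\hat r_t=\max\{r_t(x_t)-10Fa_j,\,0\}$ if $t$ belongs to a header, and $\hat r_t=r_t(x_t)$ otherwise.

**Lemma 5.1.** *Relay has at most $3(b+2)T/N$ header rounds. There is a deterministic $W=\tilde O(1)$ such that, for every job satisfying Eq. (10), with probability $1-O(T^{-2})$ every epoch has $\sum_t\hat r_t^2\le W$.*

*Proof.* Each header follows a complete block, and $n\ge N/3$. This gives the first claim.

First of all, we establish confidence bounds. We use the following case of [1, Theorem 1]. Let the vectors $\phi_i$ be predictable, let the $\xi_i$ be conditionally $\sigma$-sub-Gaussian, and put $A=\mathrm{Id}+\sum\phi_i\phi_i^\top$. With probability at least $1-\eta$, at all times,

$$\Big\|\sum_i\phi_i\xi_i\Big\|_{A^{-1}}^2\le\sigma^2\big(\ln\det A+2\ln(1/\eta)\big).$$

Apply this to each epoch with $\eta=T^{-3}$, noting that $\ln\det A\le D\ln(1+T)$. With probability $1-O(T^{-2})$, all these bounds hold and no observation is clipped.

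On that event, $\tilde y_i=\theta^\top\phi(x_i)+\xi_i+\zeta_i$ with $|\zeta_i|\le2/T$. We have $\|\sum\phi(x_i)\zeta_i\|_{A^{-1}}\le(\sum\zeta_i^2)^{1/2}\le1$ and $\|\theta\|_{A^{-1}}\le F-1$. By the Cauchy–Schwarz inequality, $|\mu(x)-f(x)|\le w(x)$ for all $x$ in all working rounds.

Secondly, we bound the regret of each round in an epoch with tolerance $a$. Any two price functions in the epoch differ by at most $2a$. So the reward difference between two configurations changes by at most $4Fa$ during the epoch. If Eq. (11) holds, then $x^1$ leads every other configuration by at least $4Fa$, and it remains optimal. Sleeping blocks therefore have zero regret.

In every working round, $r_t(x^1)\le2w(x^1)$. If the round is not settled, then also

$$r_t(x^2)\le\mathrm{ucb}(x^1)-\mathrm{ucb}(x^2)+2w(x^2)\le2w(x^1)+2w(x^2)+4Fa.$$

The selection rule now gives $r_t(x_t)\le8w_t$. In an unsettled round it also gives $w(x^1)\le w_t$ and $w(x^2)\le w_t+Fa$. Both $x^1$ and $x^2$ then have regret at most $4w_t+6Fa$ in that round, and at most $4w_t+10Fa$ throughout the epoch.

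Finally, we sum. The block preceding a header has at least $n-(b+2)\ge b+2$ working rounds, and the header uses the one with the smallest $w_t$. The header's contribution to $\sum\hat r_t^2$ is thus at most $16\sum w_t^2$, summed over that preceding block. Since $v\le2\ln(1+v)$ on $[0,1]$, the matrix determinant lemma gives $\sum\|\phi(x_t)\|_{A^{-1}}^2\le2D\ln(1+T)$ over the working rounds of the epoch. Hence

$$\sum\hat r_t^2\le80\sum w_t^2\le80\big(4\beta^2D\ln(1+T)+2\big)=:W.\qquad□$$

We always have $\mathrm{Reg}_T\le2T\|f\|_\infty$, and Appendix B gives $\mathbb E\|f\|_\infty^2=O(1)$. By the Cauchy–Schwarz inequality, the failure events of Eq. (10) and Lemma 5.1 contribute $O(1)$ to the expected regret. We omit them below.

### 5.3 Regret of Relay

The first guarantee requires no advance knowledge of how much the prices will move.

**Theorem 5.2.** *In any of the three settings, let $N\ge4(b+2)$ and run Relay with $a_j=N\sqrt{j/T}$. For every price path and every $a>0$,*

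$$\mathbb E\,\mathrm{Reg}_T=\tilde O\Big(\sqrt{T\,(1+M_p(a))}+aT/N\Big).$$

*Proof.* Let $J$ be the number of epochs. By Lemma 5.1 and the Cauchy–Schwarz inequality,

$$\mathrm{Reg}_T\le\sqrt{WTJ}+30F(b+2)\,a_JT/N=\tilde O(\sqrt{TJ}).$$

At most $a^2T/N^2$ indices have $a_j<a$. The starting prices of the remaining epochs differ successively by more than $a$, so there are at most $1+M_p(a)$ such epochs. Thus $J\le1+M_p(a)+a^2T/N^2$, which proves the bound. □

On a fixed catalogue we can do better, by an argument of the margin type used in [6].

**Theorem 5.3.** *In setting (C), let $N\ge4(b+2)$ and $1\le V\le T$. There is a constant tolerance $a_j\equiv a$, depending on $T,N,V$, such that on every path of total variation at most $V$, Relay has*

$$\mathbb E\,\mathrm{Reg}_T=\tilde O\big(T^{1/3}+\min\{T/N,\ T^{1/3}V^{2/3}\}\big).$$

*Proof.* Let $\Gamma_t$ be the gap between the two largest values of $f/p_t$. For $x\ne x'$, the difference $f(x)/p_t(x)-f(x')/p_t(x')$ is Gaussian with variance bounded below. Hence $\mathbb P(\Gamma_t\le v)=O(v)$ for all $v>0$.

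First take $a=1$, so that there is one epoch. Headers cost $\tilde O(T/N)$. Every other round satisfies $r_t(x_t)\le\hat r_t^2/v+v\mathbf 1\{\Gamma_t\le v\}$. Taking $v=T^{-1/3}$ gives an expected total of $\tilde O(T^{1/3}+T/N)$.

Next take $a=(V/T)^{1/3}$, so that there are $J\le1+V/a\le2V/a$ epochs. Consider an epoch of length $H$ whose first round has gap $\Gamma$.

- Suppose $\Gamma\ge24Fa$. Every positive regret in the epoch is at least $\Gamma-4Fa\ge\max\{\Gamma/2,\,20Fa\}$. So $\hat r_t\ge r_t(x_t)/2$ and $r_t(x_t)\le8\hat r_t^2/\Gamma$. The epoch costs at most $8W/\Gamma$, and $\mathbb E[\Gamma^{-1}\mathbf 1\{\Gamma\ge a\}]=O(\log T)$.
- The event $\Gamma<24Fa$ has probability $O(Fa)$. On it, the epoch costs at most $\sqrt{WH}+10FaH$.

Summing over epochs gives $\tilde O(J+a\sqrt{TJ}+a^2T)=\tilde O(T^{1/3}V^{2/3})$. Choose the better of the two tolerances. □

## 6 THE EFFECT OF THE WINDOW SIZE

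For a class of price paths, let $R^*$ be the infimum, over window-$N$ policies, of the largest expected regret on that class. Given a nonincreasing function $S:(0,1]\to[0,\infty)$, put

$$\Psi=\sup_{0<a\le1}\min\big\{\sqrt{TS(a)},\ aT/N\big\}.$$

**Theorem 6.1.** *Suppose $N\ge C\log^{2d+1}T$ for a sufficiently large constant $C$.*

*(a) In settings (G) and (W), the class of paths with $M_p(a)\le S(a)$ for all $a\in(0,1]$ has $R^*=\tilde\Theta(\sqrt T+\Psi)$.*

*(b) In settings (G) and (W), the class of paths with total variation at most $V$ has*

$$R^*=\tilde\Theta\big(\sqrt T+\min\{T/N,\ T^{2/3}(V/N)^{1/3}\}\big).$$

*(c) In setting (C), for $1\le V\le T$, the same class has*

$$R^*=\tilde\Theta\big(T^{1/3}+\min\{T/N,\ T^{1/3}V^{2/3}\}\big).$$

*All three lower bounds hold for every $N\ge1$, with no logarithmic loss. In (b) and (c) they hold for paths that move by at most $V/T$ per round.*

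*Proof.* For the upper bound in (a), apply Theorem 5.2 with $a=N(\sqrt T+\Psi)/T$. If $a\ge1$, then $M_p(a)=0$. Otherwise $aT/N>\Psi$, which forces $\sqrt{TS(a)}\le\Psi$. In both cases the regret is $\tilde O(\sqrt T+\Psi)$.

For the lower bound, Theorem 4.2(a) suffices when $\Psi\le8\sqrt T$. Otherwise choose $a$ at which the minimum defining $\Psi$ is at least $\Psi/2$. Then $S(a)>16$ and $a>4N/\sqrt T$, so $L=\max\{N,\lceil T/S(a)\rceil\}$ is at most $T/4$.

Use the $(a,L)$-cycle with $\lambda_t=a$ in the first half of each complete period and $\lambda_t=0$ otherwise. It has at most $S(a)$ jumps, and its prices stay in a band of width $a$. Since $S$ is nonincreasing, it belongs to the class. Also $L^{-1/2}\ge\min\{N^{-1/2},\sqrt{S(a)/2T}\}$ and $N^{-1/2}\ge a/N$. So Theorem 4.2(b) gives $\Omega(\Psi)$.

The upper bound in (b) is the case $S(a)=V/a$ of (a). For the lower bound, put $\kappa=\min\{1/N,\,(V/(TN))^{1/3}\}$. If $\kappa\le4/\sqrt T$, use Theorem 4.2(a). Otherwise take $a=N\kappa$ and $L=\lceil\kappa^{-2}\rceil$, and interpolate $\lambda_t$ linearly in the second and fourth quarters of each period. Prices move by at most $a/L\le N\kappa^3\le V/T$ per round, and Theorem 4.2(b) gives $\Omega(T\kappa)$.

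Part (c) combines Theorems 4.3 and 5.3. □

**Table 1: Optimal regret in settings (G) and (W), up to logarithms, for $N\ge C\log^{2d+1}T$**

| Price movement | $R^*$ |
|---|---|
| None | $\sqrt T$ |
| At most $S_0$ changes | $\sqrt T+\min\{T/N,\ \sqrt{TS_0}\}$ |
| Total variation at most $V$ | $\sqrt T+\min\{T/N,\ T^{2/3}V^{1/3}N^{-1/3}\}$ |
| Random-walk scaling, $S(a)=V_2/a^2$ | $\sqrt T+\min\{T/N,\ T^{3/4}V_2^{1/4}N^{-1/2}\}$ |
| Arbitrary | $\sqrt T+T/N$ |

We can now say how far [9, Theorem 4.2] extends to the windowed architecture. On any fixed catalogue, take $V=T^{2/5}$ in Theorem 4.3. The forecast $\bar p_t=p_{t-1}$ has error at most $T^{-3/5}$, so it meets the accuracy required in [9]. Yet every window-$N$ policy has expected regret $\Omega(\min\{T/N,\,T^{3/5}\})$.

The high-probability bound of [9], taken with failure probability $T^{-2}$, would imply expected regret $\tilde O(\sqrt T)$. Such a bound therefore requires $N=\tilde\Omega(\sqrt T)$, whatever engine is used. Conversely, when no deadline is imposed, Theorem 5.2 with $a=1$ shows that $N\ge\sqrt T$ gives expected regret $\tilde O(\sqrt T)$ on every price path.

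## 7 CONCLUSION

Predictable price movement becomes costly when a tuner sees only a window of its history. We determined that cost up to logarithmic factors for a squared exponential prior, both on fine grids with $d\ge2$ and on fixed catalogues, and also for worst-case jobs on two configurations. The results are asymptotic, and we have not optimized their constants. They leave open the fine grid in one dimension, matching upper bounds for windows below our polylogarithmic threshold, and the joint effect of price movement and changes in the job.

## A PROBABILITY OF THE EVENT IN EQ. (6)

*Proof.* For a multi-index $\alpha$, put

$$\psi_\alpha(u)=e^{-\|u\|^2/2\ell^2}\,\frac{(u/\ell)^\alpha}{\sqrt{\alpha!}}.$$

Then $\sum_\alpha\psi_\alpha(u)\psi_\alpha(u')=e^{-\|u-u'\|^2/2\ell^2}$. On any fixed ball, $\|\psi_\alpha\|_{C^2}\le C^{1+|\alpha|}/\sqrt{\alpha!}$, which is summable. So for independent standard Gaussians $\theta_\alpha$, the series $\sum\theta_\alpha\psi_\alpha$ converges in $C^2$ on the ball, almost surely and in mean, and it has the law of the prior.

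By stationarity, this series also represents $f(m+\cdot)$. Its terms with $|\alpha|=1$ sum to $\langle\gamma,u\rangle e^{-\|u\|^2/2\ell^2}$, and the remaining terms sum to $g$. This gives the law of $\gamma$ and its independence from $g$. It also shows that the law of $g$ does not depend on $m$.

Let $g^*(u)=d+3-\frac34\|u\|^2$. The function $g^*(u)e^{\|u\|^2/2\ell^2}$ is entire and even. Hence $g^*=\sum_{|\alpha|\ne1}\theta^*_\alpha\psi_\alpha$ for suitable coefficients, with convergence in $C^2$ on the ball of radius $\sqrt d$.

Given $\eta>0$, truncate both series at a degree for which the tail of $g^*$ has norm at most $\eta$, and the tail of $g$ has norm at most $\eta$ with probability at least $1/2$. Independently of that event, the two finite sums are within $\eta$ of each other with positive probability. Thus $\|g-g^*\|_{C^2}\le3\eta$ with positive probability. For small $\eta$, this implies Eq. (6). □

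## B PROOF OF EQ. (10)

*Proof.* Write $f=\sum\theta_\alpha\psi_\alpha$ as in Appendix A. On $[0,1]^d$ we have $|\psi_\alpha|\le\ell^{-|\alpha|}/\sqrt{\alpha!}$. Minkowski's inequality therefore gives $\mathbb E\|f\|_\infty^2=O(1)$.

Put $q=\lceil3\log_2T\rceil$. Then

$$\mathbb E\Big\|\sum_{|\alpha|\ge q}\theta_\alpha\psi_\alpha\Big\|_\infty\le2^{-q}\sum_\alpha\frac{(2/\ell)^{|\alpha|}}{\sqrt{\alpha!}}=O(T^{-3}).$$

By Markov's inequality, this tail is at most $1/(2T)$ with probability $1-O(T^{-2})$.

There are $D\le q^d$ indices with $|\alpha|<q$. With probability $1-O(T^{-2})$, all their coefficients satisfy $|\theta_\alpha|\le3\sqrt{\ln T}$. The vector $\theta$ of these coefficients then has norm at most $F-1$.

Let $\phi(x)$ be the vector $(\psi_\alpha(x))_{|\alpha|<q}$ with each entry rounded toward zero to a multiple of $T^{-2}$. Then $\|\phi(x)\|\le1$. Rounding changes the truncated series by at most $3D\sqrt{\ln T}/T^2$, which is below $1/(2T)$ for large $T$. Adding the two errors gives Eq. (10). □
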